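# Mean residual life regression with a moving index: identification and nearly root-$n$ estimation under limited follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Life expectancy depends on survival after a study has ended, so regression methods for mean residual life usually assume complete follow-up. We study a model with an unknown link and $d$ indices whose coefficients may change with the time already survived. With constant coefficients, life expectancy is not identified from limited follow-up. We prove that it is identified from an arbitrarily short follow-up when the index moves. For a single index, motion is necessary and sufficient. Motion also makes estimation easier. The coefficient function is estimable at rate $n^{-1/2}$, with variance arbitrarily close to the semiparametric bound. For a single index, the life expectancy of a given subject is estimable at rate $(\log n/n)^{1/2}$, although the link is nonparametric. We find the exact local minimax constant and attain it with an asymptotically normal estimator. Following the survivors until death would not improve this constant. For $d\ge2$, motion removes exactly one dimension from the minimax rate. No model for censoring is used.

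*Keywords:* Dimension reduction, identifiability, limited follow-up, mean residual life, minimax efficiency.

## 1 Introduction

Donor kidneys are scarce, and one proposal for allocating them is to rank candidates by the years of life that a transplant would add. This requires the mean residual life $m(t,x)=E(T-t\mid T\ge t,X=x)$ of a patient with covariates $x$ who has survived to time $t$. That quantity concerns the whole remaining lifetime, whereas a registry follows a cohort for a few years. In the cohort studied by Zhao, Ma, Lin and Li (2020), mean follow-up was 907 days.

Regression for $m$ began with the proportional model (Oakes and Dasu, 1990; Maguluri and Zhang, 1994; Chen and Cheng, 2005). Additive and transformed models followed (Chen, 2007; Sun and Zhang, 2009). Müller and Zhang (2005) and Sun, Song and Zhang (2012) let the coefficients depend on $t$. Zhao et al. (2020) took $m$ to be an unknown function of $t$ and of $d$ fixed indices $\beta^{\rm T}x$. They proposed a kernel estimator of $m$ and an efficient estimator of $\beta$. As in dimension reduction for hazards (Sun et al., 2019; Zhao, Ma and Lu, 2022), neither needs a censoring model.

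Two obstacles remain when the target is $m$ itself. The first is the unobserved tail. The usual remedies are to assume that follow-up covers the support of $T$, or to switch to a restricted mean (Mansourvar, Martinussen and Scheike, 2015). Zhao et al. (2023) assume complete follow-up, and relax this by letting follow-up grow with $n$ under a tail condition. Ding and Nan (2015) obtain consistency under fixed follow-up, in a linear model with an unbounded covariate. The second obstacle is the rate. Zhao et al. (2020) aimed at root-$n$ prediction, but their Theorem 3 gives the slower rate of kernel smoothing.

We show that both obstacles are unavoidable when the index is fixed, and that both are overcome when it moves. Our model has a time-dependent index $\beta(t)^{\rm T}x$ and an unknown link with $s$ derivatives. The results on $m(t,x)$ are as follows.

| Index | Identified under limited follow-up | Best possible rate |
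|---|---|---|
| Fixed | No | No faster than $n^{-s/(2s+d)}$, even with complete follow-up |
| Moving, $d=1$ | Yes | $(\log n/n)^{1/2}$, with exact constant |
| Moving, $d\ge2$ | Yes | $n^{-s/(2s+d-1)}$ |

The mechanism is that a moving index makes the hazard carry all first derivatives of the link. Hall and Yatchew (2007) showed that data on derivatives lower the effective dimension of a regression. A logarithmic variance arises when a surface is recovered from noisy slopes (Fried, 1977), and it is the familiar singularity of the Gaussian free field (Sheffield, 2007). In our problem no derivative is observed, and the coordinates in which the derivatives appear are unknown. The main work is to prove that these coordinates and the level of the link are determined, and determined stably. Passing from a stability estimate to efficient inference is a standard plan in statistical inverse problems (Nickl, 2023).

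Section 2 introduces the model and settles identification. Section 3 constructs the estimator, and Section 4 gives its limit theory and the matching lower bounds. Section 5 treats transplant benefit, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2 Mean residual life regression with a moving index

Let $X$ have a positive density on a compact convex set $\mathcal X\subset\mathbb R^p$ with $0$ in its interior. The censoring time $C$ is independent of $T$ given $X$. Follow-up ends at $\tau<\infty$, so $C\le\tau$, and we assume ${\rm pr}(C=\tau\mid X)>0$. We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=\min(T,C)$ and $\Delta=I(T\le C)$. On $Q=[0,\tau]\times\mathcal X$ we assume

$$
m(t,x)=\exp\ell\{t,\beta(t)^{\rm T}x\}, \tag{1}
$$

where $\ell$ and the $p\times d$ matrix $\beta(t)$ are unknown. Nothing further is assumed about survival after $\tau$. Constant $\beta$ gives the model of Zhao et al. (2020) on $[0,\tau]$.

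We normalize $\beta(t)=\{I_d,b(t)^{\rm T}\}^{\rm T}$. Let $x_u$ be the first $d$ coordinates of $x$ and $z$ the remaining ones, so that the index is $u=x_u+b(t)^{\rm T}z$. The map $x\mapsto(u,z)$ has Jacobian one. The index region is
$$\mathcal R=\{(t,\beta(t)^{\rm T}x):0\le t\le\tau,\ x\in{\rm int}\,\mathcal X\}.$$
We write $\nabla$ for the gradient in $u$, a subscript $t$ for the time derivative at fixed $u$, and a prime for the derivative of a function of $t$ alone.

The conditional hazard $\lambda$ satisfies $\partial_tm=\lambda m-1$. With $\theta=(\ell,b)$, model (1) therefore gives

$$
\lambda_\theta(t,x)=\ell_t(t,u)+e^{-\ell(t,u)}+z^{\rm T}b'(t)\nabla\ell(t,u). \tag{2}
$$

Conversely, every smooth $\theta$ with $\lambda_\theta>0$ on $Q$ comes from a survival distribution: use the hazard (2) up to $\tau$, followed by any residual lifetime with mean $m(\tau,x)$. The distribution of the data determines $\lambda$ on $Q$, and carries no other information about $T$ given $X$.

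We say that the index **moves at $t$** if $b'(t)$ has rank $d$ and the vectors $\nabla\ell(t,u)$, $(t,u)\in\mathcal R$, span $\mathbb R^d$. The second requirement only says that all $d$ indices are needed at time $t$. The first is generic when $p\ge2d$.

**Theorem 1.** *Consider functions of the form (1) with $\ell$ and $\beta$ of class $C^3$.*

*(i) Suppose that the index of $m$ moves at some time in $[0,\tau]$. If $\bar m$ has the form (1), for any $\bar\beta(t)$ of rank $d$, and has the same hazard on $Q$, then $\bar m=m$ on $Q$.*

*(ii) Suppose that $\beta$ is constant. For every smooth positive $g$, there is an $\bar m$ of the form (1) with the same hazard on $Q$ and with $\bar m(\tau,x)=g(\beta^{\rm T}x)$.*

*Consequently, if $d=1$ and $m(t,\cdot)$ is nonconstant for every $t$, then $m$ is identified if and only if $\beta$ is not constant on $[0,\tau]$.*

Part (i) holds for every $\tau>0$. It covers $E(T\mid X=x)=m(0,x)$, and also $m(\tau,x)$, which concerns only life lived after the study.

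To see the reason, take two subjects with the same index at time $t$. They have equal life expectancy, but their indices drift at different velocities $b'(t)^{\rm T}z$. By (2), the difference of their hazards reveals $\nabla\ell$. This determines $m(t,\cdot)$ up to a factor, and the term $e^{-\ell}$ fixes that factor.

The rank condition cannot be weakened to $b'\ne0$ when $d\geq 2$. Take $p=3$, $\gamma(t)=(1,t,t^2)^{\rm T}$ and a small ball $\mathcal X$. The functions
$$m_c(t,x)=\frac{c+e^{-t}+\gamma(t)^{\rm T}x}{e^{-t}-\gamma'(t)^{\rm T}x},\qquad c\ge0,$$
have a nonconstant two-dimensional index space, and all have the same hazard.

## 3 A sieve scoring estimator

### 3.1 Scores and information

Let $Y(t)=I(Z\ge t)$, $N(t)=I(Z\le t)\Delta$ and $dM=dN-Y\lambda\,dt$. Perturb $\theta$ in a direction $\xi=(\psi,\eta)$. Put $V=\eta\nabla\ell$, and let $D_i$ be the $i$th component of the operator $b'\nabla$. The derivative of the hazard in direction $\xi$ is

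$$
\mathcal D_\theta\xi=(\psi_t-e^{-\ell}\psi)+z^{\rm T}(b'\nabla\psi+V_t-e^{-\ell}V)+\sum_{i,j}z_iz_jD_iV_j. \tag{3}
$$

The corresponding score is $\int_0^\tau(\mathcal D_\theta\xi/\lambda_\theta)\,dM$. It is orthogonal to all scores for the covariate and censoring distributions.

Let $\theta_0$ be the true value, and let $y(t,x)=f_X(x){\rm pr}(Z\ge t\mid X=x)$ be the at-risk density. For a trimming set $\Omega\subset\mathcal R$, define

$$
I_{\theta,\Omega}(\xi)=\int_Q I\{(t,\beta(t)^{\rm T}x)\in\Omega\}\,\frac{(\mathcal D_\theta\xi)^2}{\lambda_\theta}\,y\,dx\,dt,\qquad I_\Omega=I_{\theta_0,\Omega}.
$$

Thus $I_{\mathcal R}$ is the full Fisher information. Let $\mathbb H$ be the completion of the smooth pairs $\xi$ in the norm
$$\|\xi\|^2=\|\psi\|_{H^1(\Omega)}^2+\|\eta\|_{H^1[0,\tau]}^2 .$$

**Proposition 1.** *Under Conditions C1–C4 of Section 4, there are $0<c_1<c_2<\infty$ such that*
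$$c_1\|\xi\|^2\le I_\Omega(\xi)\le c_2\|\xi\|^2\qquad(\xi\in\mathbb H).$$
*Moreover, $I_{\theta,\Omega}(\xi)/I_\Omega(\xi)\to1$ uniformly in $\xi\neq0$ as $\|\theta-\theta_0\|\to0$ within the parameter set $\Theta$ of C2.*

The information therefore controls one full derivative of both unknown functions. This is the source of the fast rates.

### 3.2 Construction of the estimator

*Step 1.* Using the first $\lfloor n/\log n\rfloor$ subjects, let $\tilde\theta=(\tilde\ell,\tilde b)$ minimize
$$\sum_i\int_0^\tau\{\lambda_\theta^2(t,X_i)Y_i(t)\,dt-2\lambda_\theta(t,X_i)\,dN_i(t)\}$$
over $\Theta$. Write $\tilde\lambda=\lambda_{\tilde\theta}$.

*Step 2.* Let $\mathbb S_n$ consist of the pairs $(\psi,\eta)$ of tensor-product splines of order $s$, with all knot spacings of order $\delta_n=n^{-1/(2d+3)}$. The knots include the corner coordinates of $\Omega$, and splines $\psi$ that agree on $\Omega$ are identified. Let $\phi(t,x)$ be the vector obtained by applying $\mathcal D_{\tilde\theta}$ to a basis of $\mathbb S_n$. Put $q=I\{(t,\tilde\beta(t)^{\rm T}x)\in\Omega\}/\tilde\lambda$. With $\mathbb P_n$ denoting the average over the remaining subjects, set

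$$
\hat G=\mathbb P_n\int_0^\tau q\phi\phi^{\rm T}Y\,dt,\qquad
\hat\xi=\hat G^{-1}\mathbb P_n\int_0^\tau q\phi\,(dN-Y\tilde\lambda\,dt).
$$

We identify $\hat\xi$ with the spline having these coefficients, and define $\hat\theta=(\hat\ell,\hat b)=\tilde\theta+\hat\xi$.

*Step 3.* Fix $(t_0,x_0)\in Q$, let $z_0$ be the lower block of $x_0$, and put $\tilde w=(t_0,\tilde\beta(t_0)^{\rm T}x_0)$. Let $K$ be a bounded, compactly supported kernel on $\mathbb R^{d+1}$ with integral one and vanishing moments of orders $1,\dots,s-1$. Take it one-sided in time if $t_0\in\{0,\tau\}$. With $h=n^{-1/(2s+d-1)}$, define

$$
\log\hat m(t_0,x_0)=\int K(w)\hat\ell(\tilde w+hw)\,dw+z_0^{\rm T}\{\hat b(t_0)-\tilde b(t_0)\}\nabla\tilde\ell(\tilde w). \tag{4}
$$

The right side has the form ${\rm const}+a^{\rm T}\hat\xi$. Our standard error is
$$\widehat{\rm se}=\hat m(t_0,x_0)\,(a^{\rm T}\hat G^{-1}a/n)^{1/2}.$$

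## 4 Asymptotic properties and efficiency

We use the following conditions.

**C1** (*covariates and censoring*) The at-risk density $y$ is continuous and positive on $Q$.

**C2** (*smoothness*) Fix an integer $s\ge d+3$ and a constant $B$. Let $J$ be a cube whose interior contains $x_u+b^{\rm T}z$ whenever $x\in\mathcal X$ and the entries of $b$ are bounded by $B$. The set $\Theta$ consists of all $\theta$ such that $\ell$ on $[0,\tau]\times J$, and each entry of $b$, have $W^{s,\infty}$ norm at most $B$, and $\lambda_\theta\ge1/B$ on $Q$. These inequalities are strict at $\theta_0$.

**C3** (*motion*) At $\theta_0$, the index moves at every $t\in[0,\tau]$.

**C4** (*trimming*) The set $\Omega$ is a connected union of finitely many boxes, open relative to $[0,\tau]\times\mathbb R^d$, and its closure lies in $\mathcal R$. For every $t$, the vectors $\nabla\ell_0(t,u)$ with $(t,u)\in\Omega$ span $\mathbb R^d$.

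Condition C1 lets censoring depend on all covariates and requires no derivatives. For $d=1$, C2 asks for four derivatives, the number assumed by Zhao et al. (2020). If C3 holds only on a subinterval, the method can be applied to that subinterval. Under C3, every compact subset of $\mathcal R$ lies in a set satisfying C4. A simple example satisfying C2 and C3 is $m(t,x)=\exp(x_1+\epsilon tx_2)$ on a square, for small $\epsilon>0$.

Theorems 2 and 3 hold at $\theta_0$. They also hold along every sequence of true values $\theta_n\in\Theta$ converging uniformly to $\theta_0$, with the covariate and censoring distributions fixed. In their statements, $\theta$, $b$ and $m$ denote the true values, and limiting variances are evaluated at $\theta_0$.

For a linear functional $A$, put
$$\sigma^2_\Omega(A)=\sup_{\xi\ {\rm smooth}}A(\xi)^2/I_\Omega(\xi).$$

**Theorem 2.** *Assume C1–C4.*

*(i) For every continuous linear functional $A$ on $\mathbb H$, $\sqrt n\,A(\hat\theta-\theta)\to N\{0,\sigma_\Omega^2(A)\}$ in distribution. The process $\sqrt n(\hat b-b)$ converges weakly, in the supremum norm on $[0,\tau]$, to a centered Gaussian process.*

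*(ii) Let $A(\theta)$ be a linear combination of entries of $b$ at finitely many times. Its semiparametric variance bound is $\sigma^2_{\mathcal R}(A)$. If $\Omega_k$ satisfy C4 and increase to $\mathcal R$, then $\sigma^2_{\Omega_k}(A)\downarrow\sigma^2_{\mathcal R}(A)$.*

We now turn to the life expectancy of a given subject. Suppose that $w_0=(t_0,\beta_0(t_0)^{\rm T}x_0)\in\Omega$. For $d=1$, let $v=b_0'(t)^{\rm T}z$ be the velocity of the index, and define

$$
\Gamma(t,u)=\int\begin{pmatrix}1&v\\ v&v^2\end{pmatrix}\frac{y(t,x)}{\lambda_0(t,x)}\,dz,
$$

where the integral is over the $x\in\mathcal X$ with index $u$ at time $t$. Let $\alpha=2\pi$ if $0<t_0<\tau$, and $\alpha=\pi$ if $t_0\in\{0,\tau\}$.

**Theorem 3.** *Assume C1–C4. If $d=1$, then*

$$
\sqrt{\frac n{\log n}}\,\{\hat m(t_0,x_0)-m(t_0,x_0)\}\to N(0,\sigma_m^2),\qquad
\sigma_m^2=\frac{m_0^2(t_0,x_0)}{2s\alpha\sqrt{\det\Gamma(w_0)}},
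$$

*and $\{\hat m(t_0,x_0)-m(t_0,x_0)\}/\widehat{\rm se}\to N(0,1)$, both in distribution. If $d\ge2$, then*
$$\hat m(t_0,x_0)-m(t_0,x_0)=O_p\{n^{-s/(2s+d-1)}\}.$$

Neither rate can be improved, and for $d=1$ neither can the constant. This remains true when the index and the covariate and censoring distributions are known. Let
$$\Theta_n=\{\theta\in\Theta:b=b_0,\ \sup|\ell-\ell_0|\le1/\log n\}.$$
Write $m_\theta$ for $m(t_0,x_0)$ under $\theta$. Infima below are over all estimators.

**Theorem 4.** *(i) Assume C1–C4 and $d=1$. For every bounded, continuous, even loss $\rho\geq0$ that is nondecreasing on $[0,\infty)$,*
$$
\lim_{n\to\infty}\inf_{\bar m}\sup_{\theta\in\Theta_n}E_\theta\,\rho\{\sqrt{n/\log n}\,(\bar m-m_\theta)\}=E\rho\{N(0,\sigma_m^2)\},
$$
*and $\hat m$ attains this limit.*

*(ii) Assume C1–C4 and $d\ge2$, and let $r_n=n^{-s/(2s+d-1)}$. For some $c>0$,*
$$\liminf_{n\to\infty}\inf_{\bar m}\sup_{\theta\in\Theta_n}{\rm pr}_\theta(|\bar m-m_\theta|>cr_n)>0.$$

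*(iii) Assume C1 and C2, and let $b_0$ be constant. Then the bound in (ii) holds for every $d\geq1$ with $r_n=n^{-s/(2s+d)}$.*

*If $t_0<\tau$, all three lower bounds remain valid when the subjects at risk at $\tau$ are followed until death.*

Since identification rests on (1), it matters whether a small violation of the model could destroy it. The next result shows that the resulting ambiguity is small.

**Proposition 2.** *Assume C1–C4. Let $m$ and $\bar m$ be arbitrary mean residual life functions with the same hazard on $Q$. Suppose that their logarithms are uniformly within $\epsilon\le1$ of the logarithms of (1) at $\theta_0$ and at some $\theta\in\Theta$, respectively. Then the $L^2$ norm of $m-\bar m$ over $\{(t,x)\in Q:(t,\beta_0(t)^{\rm T}x)\in\Omega\}$ is $O(\epsilon^{1-1/s})$, uniformly in $\theta$.*

## 5 Consequences for transplant benefit

Zhao et al. (2020) measure benefit by $m_{\rm treat}(t,x)-m_{\rm wait}(t,x)$, with a separate model for each group. If both indices are fixed and both groups have survivors at $\tau$, even the sign of this difference is not identified. Indeed, by Theorem 1(ii), either term can be made arbitrarily large without changing the distribution of the data.

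Suppose instead that two independent samples, with sizes of order $n$, each satisfy the assumptions of Theorem 3 with $d=1$. Then
$$
\hat m_{\rm treat}-\hat m_{\rm wait}\pm1.96\,(\widehat{\rm se}_{\rm treat}^{\,2}+\widehat{\rm se}_{\rm wait}^{\,2})^{1/2}
$$
is an asymptotic 95% confidence interval for the unrestricted lifetime difference of the given patient. Its length is of order $(\log n/n)^{1/2}$. A causal reading needs the usual further assumptions on treatment assignment.

## 6 Discussion

Within model (1), a fixed index is a degenerate case. Once the index moves, limited follow-up determines life expectancy, and for a single index the unknown link costs only a factor $\sqrt{\log n}$.

There are three main limitations. First, every extrapolation rests on an assumption, and here it is (1). The data can contradict its consequence (2), but they cannot exclude a tail that lies outside the model. Proposition 2 covers small departures only.

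Second, the constants are not uniform as the motion slows down or the window shrinks. Because $\log n$ grows slowly, variance terms of order $1/n$ may dominate in practice. For this reason $\widehat{\rm se}$ is preferable to the limiting formula, and the first-order irrelevance of longer follow-up should not be read as advice on study design.

Third, the estimator takes $d$, $s$, $B$ and $\Omega$ as given, and Step 1 is a nonconvex problem. We have not studied finite-sample performance.

## Supplement

Throughout, $\lesssim$ means inequality up to a constant that does not depend on $n$ or on the functions being varied. The symbol $\|\cdot\|_2$ denotes an $L^2$ norm, and $\partial_a=a^{\rm T}\nabla$.

### S.1 Proof of Theorem 1

(i) By continuity, the index of $m$ moves on an open time interval $\mathcal I$. We first show that $\bar\beta(t)$ and $\beta(t)$ have the same column space on $\mathcal I$.

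Suppose not. On a subinterval we can then choose a $C^1$ vector $k(t)$ with $\bar\beta(t)^{\rm T}k(t)=0$ and $a(t):=\beta(t)^{\rm T}k(t)\ne0$. Let $\zeta(t)$ be the lower block of $k(t)$. The hazard of $\bar m$ is $\bar\ell_t+e^{-\bar\ell}+x^{\rm T}\bar\beta'\nabla\bar\ell$, which is affine along lines parallel to $k(t)$. Differentiating (2) twice in that direction gives

$$
0=\partial_a^2(\ell_t+e^{-\ell})+2\zeta^{\rm T}b'\nabla\partial_a\ell+z^{\rm T}b'\nabla\partial_a^2\ell. \tag{S.1}
$$

For fixed $(t,u)\in\mathcal R$, the vector $z$ ranges over an open set. Since $b'$ has rank $d$, it follows that $\nabla\partial_a^2\ell=0$. The time slices of $\mathcal R$ are convex, so $\partial_a^2\ell=c(t)$ for some function $c$. Also, $\nabla\partial_a\ell$ is constant along segments parallel to $a$.

Differentiating $\partial_a^2\ell=c(t)$ in $t$ gives $\partial_a^2\ell_t=c'-2a'^{\rm T}\nabla\partial_a\ell$, which is constant along these segments. By (S.1), so is $\partial_a^2e^{-\ell}$. Thus $\ell$ and $e^{-\ell}$ are both polynomials on each segment, which forces $\ell$ to be constant there. Hence $\partial_a\ell(t,\cdot)=0$, contrary to the spanning condition.

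On $\mathcal I$ we may therefore write $\bar m=\exp\bar\ell(t,u)$ with the same index $u$. Comparing coefficients of $z$ in (2) gives $\nabla\bar\ell=\nabla\ell$, so $\bar\ell=\ell+\kappa(t)$. The remaining terms give
$$\kappa'=(1-e^{-\kappa})e^{-\ell}.$$
Since $\ell(t,\cdot)$ is nonconstant, $\kappa=0$.

Finally, for each $x$, both $m$ and $\bar m$ solve the linear equation $\partial_tm=\lambda m-1$. They agree on $\mathcal I$, and hence on $[0,\tau]$.

(ii) The survival function is a $C^3$ function $S(t,u)$ of the fixed index. Set
$$\bar m(t,x)=\frac{\int_t^\tau S(r,u)\,dr+S(\tau,u)g(u)}{S(t,u)}.$$
This is positive, has the form (1), solves $\partial_t\bar m=\lambda\bar m-1$, and equals $g(u)$ at $\tau$. ∎

### S.2 Proof of Proposition 1

We drop the subscript $0$. The upper bound follows directly from (3).

*Reduction to coefficients.* By C4 and compactness, for $(t,u)\in\Omega$ the set of admissible $z$ is bounded and contains a ball of fixed radius. Expression (3) is a quadratic polynomial in $z$. Hence $I_\Omega(\xi)$ dominates a constant multiple of the squared $L^2(\Omega)$ norms of its coefficients

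$$
E_0=\psi_t-e^{-\ell}\psi,\qquad E=b'\nabla\psi+V_t-e^{-\ell}V,\qquad E_{ij}=D_iV_j+D_jV_i.
$$

*Control of derivatives.* Let $\chi\ge0$ be a sum of smooth bumps, one for each box, that is positive exactly on $\Omega$. By C4, $G(t)=\int\chi\nabla\ell\nabla\ell^{\rm T}du$ is uniformly positive definite. Multiply $E$ by $\chi\nabla\ell^{\rm T}$ and integrate by parts in $u$. This gives

$$
\eta'G=\int\chi E\nabla\ell^{\rm T}du+b'\!\int\psi\,\nabla(\chi\nabla\ell^{\rm T})\,du-\eta\!\int\chi(\nabla\ell_t-e^{-\ell}\nabla\ell)\nabla\ell^{\rm T}du. \tag{S.2}
$$

This identity bounds $\eta'$. The matrix $b'$ has a $C^2$ left inverse $(b')^+$, so $E$ then bounds $\nabla\psi$, and $E_0$ bounds $\psi_t$. Therefore

$$
\|\xi\|\lesssim I_\Omega(\xi)^{1/2}+\|\psi\|_2+\|\eta\|_2. \tag{S.3}
$$

Suppose that $\|\xi_k\|=1$ and $I_\Omega(\xi_k)\to0$. By Rellich's theorem on each box, a subsequence converges in $L^2$. By (S.3) applied to differences, it converges in $\mathbb H$. So it suffices to prove that $I_\Omega(\xi)=0$ implies $\xi=0$.

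*Injectivity.* Let $E_0$, $E$ and all $E_{ij}$ vanish. The right side of (S.2) is then in $H^1$, so $\eta\in H^2$. The array $D_kD_iV_j$ is symmetric in $(k,i)$ and antisymmetric in $(i,j)$, and is therefore zero. The $D_i$ span all directions in $u$. Hence $V$ is affine in $u$ on each box, and so are $V_t$ and $V_{tt}$.

Put $W=(b')^+V$ and $P=-(b')^+V_t$. Then $W,P,W_t,P_t$ are affine in $u$, and $E=0$ gives
$$\nabla\psi=e^{-\ell}W+P. \tag{S.4}$$
Since $E_0=0$, the time derivative of (S.4) equals $\nabla(e^{-\ell}\psi)$. Rearranging,
$$\psi\nabla\ell=e^{-\ell}W+(P-W_t+\ell_tW)-e^{\ell}P_t. \tag{S.5}$$
For almost every $t$, both identities hold for all $u$, because $\psi(t,\cdot)$ is $C^1$ by (S.4).

Suppose $\eta\ne0$. By C4, some component $V_i$ is nonzero throughout a small box. Write $V_i=\partial_a\ell$, where $a(t)^{\rm T}$ is row $i$ of $\eta(t)$. Fix a time at which (S.4) and (S.5) hold, and a segment $u_0+ra$ in that box. As functions of $r$:

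- $\ell$ is a nonconstant polynomial, because $\ell_r=V_i$ is affine and nonzero;
- $\nabla\ell$ is a polynomial, because $\partial_a\nabla\ell=\nabla V_i$ is constant;
- $\ell_t$ is a polynomial, because $\partial_a\ell_t=(V_i)_t-a'^{\rm T}\nabla\ell$.

In particular, $e^{-\ell}$, $1$ and $e^\ell$ are linearly independent over the rational functions of $r$.

Multiplying (S.5) by $a^{\rm T}$ shows that $\psi=R_1e^{-\ell}+R_2+R_3e^\ell$, with rational $R_j$ and $R_1=a^{\rm T}W/\ell_r$. Differentiate in $r$ and compare the coefficient of $e^{-\ell}$ with that in (S.4). We get
$$dR_1/dr-R_1\ell_r=a^{\rm T}W=R_1\ell_r .$$
Thus $R_1$ is a constant multiple of $e^{2\ell}$. Being rational, it is zero.

The coefficient of $e^{-\ell}$ in (S.5) now gives $W=0$ on the segment. Then $E=0$ reads $b'P+V_t=e^{-\ell}V$, so $V=0$ on the segment. This contradiction shows that $\eta=0$.

It follows that on each box $\psi$ depends only on $t$ and satisfies $\psi'=e^{-\ell}\psi$. On a box where $\nabla\ell$ is not identically zero, this forces $\psi$ to vanish at some time, and hence throughout the box. The zero then propagates through overlapping boxes to all of $\Omega$. So $\xi=0$.

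*Continuity.* Within $\Theta$, $\|\theta-\theta_0\|\to0$ implies $C^2$ convergence of $\ell$ on $\bar\Omega$ and of $b$, by the Arzelà–Ascoli theorem. In the coordinates $(t,u,z)$, $I_{\theta,\Omega}$ is the integral over $\Omega$ of a quadratic form in $(\psi,\psi_t,\nabla\psi,\eta,\eta')$. Its coefficients are integrals over sections of $\mathcal X$. An affine subspace that meets the interior of $\mathcal X$ meets its boundary in a relatively null set. By dominated convergence and compactness of $\bar\Omega$, the coefficients are continuous in $(t,u)$ and converge uniformly as $\theta\to\theta_0$. With the lower bound, this proves the last assertion. It also shows that $\Gamma$ is continuous. ∎

### S.3 Three useful lemmas

**Lemma 1.** *Let $\theta,\theta^*\in\Theta$ and $\xi=(\psi,\eta)=\theta^*-\theta$. Then*
$$\sup_\Omega(|\psi|+|\nabla\psi|)\lesssim\|\xi\|^{2/3},\qquad \|\lambda_{\theta^*}-\lambda_\theta-\mathcal D_\theta\xi\|_2\lesssim\|\xi\|^{5/3},$$
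*where the $L^2$ norm is over $\{(t,x)\in Q:(t,\beta(t)^{\rm T}x)\in\Omega\}$.*

*Proof.* For $f$ in a bounded subset of $W^{s-1,\infty}$ on a box in $\mathbb R^{d+1}$, the Gagliardo–Nirenberg inequalities give
$$\|f\|_\infty\lesssim\|f\|_2^{2(s-1)/(2s+d-1)},\qquad \|f\|_{H^1}\lesssim\|f\|_2^{(s-2)/(s-1)}.$$
Both exponents are at least $2/3$, because $s\ge d+3$. Applying these inequalities to $\psi$ and $\nabla\psi$ gives the first claim, and also $\|\psi\|_{H^2(\Omega)}\lesssim\|\xi\|^{2/3}$.

By Taylor's formula, the two log mean residual lives differ by $\psi+z^{\rm T}V+R$, where
$$R=z^{\rm T}\eta\nabla\psi+\int_0^1(1-r)\,z^{\rm T}\eta\nabla^2\ell^*(t,u+r\eta^{\rm T}z)\,\eta^{\rm T}z\,dr .$$
Recall that $\lambda=\partial_t\log m+1/m$, and that $\ell^*$ has bounded third derivatives. Hence
$$|\lambda_{\theta^*}-\lambda_\theta-\mathcal D_\theta\xi|\lesssim(|\eta|+|\eta'|)(|\nabla\psi|+|\eta|)+|\eta|(|\nabla\psi_t|+|\nabla^2\psi|)+\psi^2 .$$
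The bounds above and $\|\eta\|_\infty\lesssim\|\xi\|$ complete the proof. ∎

**Lemma 2.** *For all $\theta\in\Theta$, and all $\theta^*\in\Theta$ sufficiently close to $\theta_0$ in the supremum norm,*
$$\|\theta-\theta^*\|\lesssim\|\lambda_\theta-\lambda_{\theta^*}\|_{L^2(Q)}.$$

*Proof.* By Proposition 1 and Lemma 1, there is $r>0$ such that the claim holds when both points are within $\|\cdot\|$-distance $r$ of $\theta_0$.

If $\lambda_\theta=\lambda_0$ on $Q$, Theorem 1 shows that the two mean residual lives agree. By C3, the $x$-gradients of $m_0(t,\cdot)$ span the column space of $\beta_0(t)$. So $b=b_0$, and $\ell=\ell_0$ on $\mathcal R$. Since $\Theta$ is compact in $C^3$, it follows that $\|\lambda_\theta-\lambda_0\|_2\ge c>0$ whenever $\|\theta-\theta_0\|\ge r$. For such $\theta$, and $\theta^*$ close to $\theta_0$, we have $\|\lambda_\theta-\lambda_{\theta^*}\|_2\ge c/2$, while $\|\theta-\theta^*\|$ is bounded. ∎

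From now on the true value is $\theta_n\to\theta_0$.

**Lemma 3.** *We have $\|\tilde\theta-\theta_n\|=o_p(n^{-1/3})$. Let $A_n$ be nonzero continuous linear functionals on $\mathbb H$, possibly depending on the first subsample, and put $\sigma_n=\sigma_\Omega(A_n)$. Then*
$$A_n(\hat\theta-\theta_n)=O_p(\sigma_nn^{-1/2}).$$
*If also $\sup_{\xi\in\mathbb S_n}A_n(\xi)^2/I_\Omega(\xi)=\{1+o_p(1)\}\sigma_n^2$, then $\sqrt nA_n(\hat\theta-\theta_n)/\sigma_n\to N(0,1)$ in distribution, and $a^{\rm T}\hat G^{-1}a/\sigma_n^2\to1$ in probability. Here $a$ lists the values of $A_n$ on the basis.*

*Proof.* The contrasts in Step 1 are uniformly bounded. Their excess risk is of the order of $\|\lambda_\theta-\lambda_{\theta_n}\|_2^2$, which also bounds the second moment of the excess contrast up to a constant. They are Lipschitz in $\theta$ for the $C^1$ norm, so their supremum-norm entropy is $O(\epsilon^{-\nu})$ with $\nu=(d+1)/(s-1)<1$. Under these conditions, an empirical minimizer based on $n_1$ observations has excess risk $O_p\{n_1^{-2/(2+\nu)}\}$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 3.4.1 and Lemma 3.4.2). Thus $\|\tilde\lambda-\lambda_{\theta_n}\|_2=o_p(n^{-1/3})$, and Lemma 2 gives the first claim. Equicontinuity also gives $\sup_Q|\tilde\lambda-\lambda_{\theta_n}|=o_p(1)$.

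Now condition on the first subsample. The at-risk density under $\theta_n$ converges uniformly to $y$. By Proposition 1, the quadratic form with matrix $E\hat G$ is therefore $\{1+o_p(1)\}I_\Omega$, uniformly on $\mathbb S_n$. The estimator does not depend on the basis, so we choose one with $E\hat G=I$.

Put $\kappa_n=\delta_n^{-(d+1)}=n^{(d+1)/(2d+3)}$. Then $\dim\mathbb S_n\lesssim\kappa_n$. Equivalence of norms for polynomials on each knot cell, with Proposition 1, gives $|\phi|^2\lesssim\kappa_n$ wherever $q>0$. So $\hat G$ is an average of independent positive semidefinite matrices with mean $I$ and norm $O(\kappa_n)$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) yields
$$\|\hat G-I\|_{\rm op}=O_p\{(\kappa_n\log n/n)^{1/2}\}. \tag{S.6}$$

Splines of order $s$ approximate $f\in W^{s,\infty}$, together with its first derivatives, uniformly within $O(\delta_n^{s-1}\|f\|_{W^{s,\infty}})$ (Schumaker, 2007). Since $\delta_n^{s-1}=o(n^{-1/2})$, some $\xi^*\in\mathbb S_n$ satisfies $\|\xi^*-(\theta_n-\tilde\theta)\|=o(n^{-1/2})$. By Lemma 1, the residual $R=\lambda_{\theta_n}-\tilde\lambda-\mathcal D_{\tilde\theta}\xi^*$ satisfies $\int_QqR^2=o_p(n^{-1})$.

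With $U=\mathbb P_n\int q\phi\,dM$, the definition of $\hat\xi$ gives
$$\hat\xi-\xi^*=\hat G^{-1}U+\hat G^{-1}\mathbb P_n\int q\phi RY\,dt .$$
The last term is a least squares projection. Its squared length is at most $\|\hat G^{-1}\|_{\rm op}\mathbb P_n\int qR^2Y\,dt=o_p(n^{-1})$. Also $E|U|^2\lesssim\kappa_n/n$, so (S.6) gives
$$|(\hat G^{-1}-I)U|=O_p(\kappa_n\sqrt{\log n}/n)=o_p(n^{-1/2}).$$
Regarding $U$ as a spline, we obtain
$$\|\hat\theta-\theta_n-U\|=o_p(n^{-1/2}). \tag{S.7}$$

Finally, $A_n(U)=a^{\rm T}U$ is an average of independent centered variables. They are bounded by $O(|a|\kappa_n^{1/2})=o(|a|\sqrt n)$ and have variance $\{1+o_p(1)\}|a|^2$. Moreover,
$$|a|^2=\{1+o_p(1)\}\sup_{\xi\in\mathbb S_n}A_n(\xi)^2/I_\Omega(\xi)\le\{1+o_p(1)\}\sigma_n^2 .$$
Chebyshev's inequality, Lindeberg's theorem, (S.6) and (S.7) give the remaining claims. ∎

### S.4 Proof of Theorem 2

(i) Every smooth pair is a limit in $\mathbb H$ of elements of $\mathbb S_n$. So Lemma 3 applies to each fixed $A\neq0$.

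An entry of $\eta(t)-\eta(t')$ is a functional of norm at most $|t-t'|^{1/2}$. By the bounds on the summands in Lemma 3, its value at $\sqrt nU$ has conditional fourth moment $O\{|t-t'|^2(1+\kappa_n/n)\}$, on events of probability tending to one. Kolmogorov's criterion gives tightness. By (S.7) and $\|\eta\|_\infty\lesssim\|\xi\|$, this carries over to $\sqrt n(\hat b-b)$.

(ii) The submodel $\theta_0+\gamma\xi$ has information $I_{\mathcal R}(\xi)$, and its score is orthogonal to the scores of the other nuisance parameters. Hence the semiparametric variance bound is $\sigma^2_{\mathcal R}(A)$. Clearly $\sigma^2_{\Omega_k}(A)$ decreases to a limit $\sigma_*^2\ge\sigma^2_{\mathcal R}(A)$.

Choose smooth $\xi_k$ with $I_{\Omega_k}(\xi_k)=1$ and $A(\xi_k)\to\sigma_*$. By Proposition 1, a diagonal subsequence converges weakly in the space $\mathbb H$ of every $\Omega_j$. The limit $\xi=(\psi,\eta)$ has $\eta\in H^1$ and $\psi$ locally in $H^1$ on $\mathcal R$. It satisfies $A(\xi)=\sigma_*$ and, by lower semicontinuity, $I_{\mathcal R}(\xi)\le1$.

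It remains to approximate $\xi$ by smooth pairs in the information norm, with the second components converging in $H^1$. We have $I_{\mathcal R}(0,\eta)\lesssim\|\eta\|^2_{H^1}$, so only $(\psi,0)$ needs attention. Put $F(t,x)=\psi\{t,\beta_0(t)^{\rm T}x\}$. Then
$$\mathcal D_{\theta_0}(\psi,0)=\partial_tF-F/m_0\in L^2(Q).$$

We claim that $F\in L^2(Q)$. Let $g$ be the gauge of $\mathcal X$. On a section of $\mathcal X$ with fixed index, $\mathcal D_{\theta_0}(\psi,0)$ is affine in $z$ with slope $b_0'\nabla\psi$. A section through $x$ contains a ball of radius $c\{1-g(x)\}$. On a convex body, the mean square of an affine function is at least a dimensional constant times its squared maximum modulus. To see this, shrink the body by a factor $1/4$ toward a maximizer. These facts give
$$\int_Q\{1-g(x)\}^2|\nabla_xF|^2<\infty .$$
Now apply Hardy's inequality
$$\int_{1/4}^1f^2\,dr\lesssim\int_{1/4}^1(1-r)^2(df/dr)^2\,dr+\int_{1/4}^{1/2}f^2\,dr$$
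along the rays from $0$ to the boundary of $\mathcal X$. This proves the claim, and so $\partial_tF\in L^2(Q)$ as well.

As $r\uparrow1$, the dilations $F(t,rx)$ and their time derivatives converge in $L^2(Q)$ to $F$ and $\partial_tF$. Thus $\psi(t,ru)\to\psi$ in the information norm. Each $\psi(t,ru)$ is in $H^1$ on a relative neighborhood of $\bar{\mathcal R}$, so it is an $H^1(\mathcal R)$ limit of smooth functions. This gives the required approximation, and hence $\sigma_*^2\le\sigma^2_{\mathcal R}(A)$. ∎

### S.5 Proof of Theorem 3

Define
$$A_n(\xi)=\int K(w)\psi(\tilde w+hw)\,dw+z_0^{\rm T}\eta(t_0)\nabla\tilde\ell(\tilde w).$$
The kernel has bias $O(h^s)$. By Taylor's formula and Lemma 1,
$$\ell_n(\tilde w)+z_0^{\rm T}(b_n-\tilde b)(t_0)\nabla\tilde\ell(\tilde w)-\log m(t_0,x_0)=O(\|\tilde\theta-\theta_n\|^{5/3}).$$
Therefore (4) and Lemma 3 give

$$
\log\hat m-\log m=A_n(\hat\theta-\theta_n)+O(h^s)+o_p(n^{-1/2}). \tag{S.8}
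$$

The second term in $A_n$ is $O(\|\xi\|)$.

*The case $d\ge2$.* In dimension $d+1$, $H^1$ embeds in $L^{2(d+1)/(d-1)}$. Hölder's inequality and Proposition 1 give $\sigma_\Omega^2(A_n)\lesssim h^{1-d}$. By Lemma 3, (S.8) is $O_p\{h^s+(nh^{d-1})^{-1/2}\}$, which is the stated rate.

*The case $d=1$.* Here $h^s=n^{-1/2}$. By C3 the velocity $v$ is nonconstant on the section, so $\Gamma(w_0)$ is positive definite. Put $\Gamma_0=\{\det\Gamma(w_0)\}^{1/2}$. We show that

$$
\sup_\xi\frac{A_n(\xi)^2}{I_\Omega(\xi)}=\{1+o_p(1)\}\frac{\log(1/h)}{\alpha\Gamma_0}, \tag{S.9}
$$

whether the supremum is over $\mathbb H$ or over $\mathbb S_n$. Since $\log(1/h)=(\log n)/(2s)$, the theorem then follows from (S.8), Lemma 3 and the delta method.

Make an affine change of the coordinates $(t,u)$, with determinant one, that sends $\tilde w$ to the origin and turns $\Gamma(w_0)$ into $\Gamma_0I_2$. Call the new variable $w$. For small $r$, let $\mathcal B_r$ be the part of the disc $|w|<r$ with time in $[0,\tau]$. It is a sector of angle $\alpha$. Let $\bar\psi(r)$ be the average of $\psi$ over its arc.

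For the upper bound in (S.9), fix a small $r$. We have
$$
\begin{aligned}
|A_n(\xi)-\bar\psi(h)|&\lesssim\|\xi\|,\\
|\bar\psi(h)-\bar\psi(r)|^2&\le\frac{\log(r/h)}{\alpha}\int_{\mathcal B_r}|\nabla_w\psi|^2,\\
|\bar\psi(r)|&\le C_r\|\xi\|.
\end{aligned}
$$
The first bound uses the Poincaré and trace inequalities, and the scale invariance of the planar Dirichlet integral. The second is the Cauchy–Schwarz inequality in polar coordinates. The third is the trace inequality.

By (3), $\mathcal D_{\theta_0}\xi=\psi_t+v\psi_u+O(|\psi|+|\eta|+|\eta'|)$. The error term has $L^2(\mathcal B_r)$ norm $O(r^{1/2}\|\xi\|)$, because $H^1\subset L^4$ and $\eta$ depends only on time. The main term contributes the quadratic form $\Gamma$ in $(\psi_t,\psi_u)$ to the information. By continuity of $\Gamma$ and Proposition 1, once $|\tilde w-w_0|\le r$ we have
$$\Gamma_0\int_{\mathcal B_r}|\nabla_w\psi|^2\le\{1+\epsilon(r)\}I_\Omega(\xi),$$
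where $\epsilon(r)\to0$ as $r\to0$. Letting $n\to\infty$ and then $r\to0$ proves the upper bound.

For the lower bound, take a smooth cutoff $\chi$ with small support that equals one near the origin. Set
$$\psi_h(w)=-\tfrac12\chi(w)\log(|w|^2+h^2).$$
This function is bounded in $L^2$. Outside any fixed disc its Dirichlet integral is bounded, and near the origin $|\nabla_w\psi_h|^2=|w|^2/(|w|^2+h^2)^2$. Therefore

$$
\psi_h(0)=\log(1/h),\qquad I_\Omega(\psi_h,0)\sim\alpha\Gamma_0\log(1/h),\qquad\|\psi_h\|_{W^{s,\infty}}\lesssim h^{-s}=\sqrt n. \tag{S.10}
$$

Also $A_n(\psi_h,0)=\log(1/h)+O(1)$. This proves the lower bound over $\mathbb H$. The distance from $(\psi_h,0)$ to $\mathbb S_n$ is $O(\delta_n^{s-1}\sqrt n)=o(1)$, so the bound also holds over $\mathbb S_n$. ∎

### S.6 Proof of Theorem 4

(i) The upper bound holds because Theorem 3 applies along every sequence $\theta_n\in\Theta_n$.

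For the lower bound, center $\psi_h$ at $w_0$, with support in $\Omega$, and put $I_h=I_{\mathcal R}(\psi_h,0)$. Define
$$\theta_{n,\gamma}=\theta_0+\gamma(nI_h)^{-1/2}(\psi_h,0).$$
For fixed $\gamma$, (S.10) shows that the perturbation tends to zero in $W^{s,\infty}$. Its supremum is $O\{(\log n/n)^{1/2}\}$. So $\theta_{n,\gamma}\in\Theta_n$ for large $n$.

The hazard ratio to $\theta_0$ is $1+\epsilon_n$, where, uniformly on $Q$,
$$\epsilon_n=\gamma n^{-1/2}g_n+O(\log n/n),\qquad g_n=\frac{\mathcal D_{\theta_0}(\psi_h,0)}{\lambda_0I_h^{1/2}} .$$
Here $E\int g_n^2\,dN=1$ and $\sup|g_n|\lesssim h^{-1}=o(\sqrt n)$. The log likelihood ratio is therefore
$$
\sum_i\int\epsilon_n\,dM_i+\sum_i\int\{\log(1+\epsilon_n)-\epsilon_n\}\,dN_i
=\frac{\gamma}{\sqrt n}\sum_i\int g_n\,dM_i-\frac{\gamma^2}2+o_p(1).
$$
By Lindeberg's theorem, the family is locally asymptotically normal with unit information. By (S.10),
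$$\sqrt{n/\log n}\,(m_{\theta_{n,\gamma}}-m_{\theta_0})\to\gamma\sigma_m .$$
For such a family and parameter, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximum risk below by $E\rho\{N(0,\sigma_m^2)\}$.

(ii) Add $ch^s\chi\{(w-w_0)/h\}$ to $\ell_0$, where $w=(t,u)$, $\chi$ is a smooth bump with $\chi(0)=1$, and $c$ is small. The result lies in $\Theta_n$ for large $n$. The hazard changes by $O(h^{s-1})$ on a set of measure $O(h^{d+1})$. Hazards are bounded away from zero, so the Kullback–Leibler divergence between the two samples is $O(nh^{2s+d-1})=O(1)$. The target changes by order $h^s=r_n$. Le Cam's two-point bound gives the claim.

(iii) Take $h=n^{-1/(2s+d)}$ and add $ch^s\chi_1(t)\chi\{(u-\beta_0^{\rm T}x_0)/h\}$ to $\ell_0$, where $\chi_1$ is a fixed bump with $\chi_1(t_0)=1$. Since $b_0'=0$, the hazard changes by $O(h^s)$ on a set of measure $O(h^d)$. The same two-point argument applies.

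If $t_0<\tau$, all these perturbations can be chosen to vanish near $\tau$. Then $m(\tau,\cdot)$ is unchanged, so the hazard after $\tau$ can be left unchanged too. Further follow-up then does not alter any of the likelihood ratios. ∎

### S.7 Proof of Proposition 2

The cumulative hazard of any mean residual life function is
$$\Lambda(t,x)=\log m(t,x)-\log m(0,x)+\int_0^t\frac{dr}{m(r,x)} .$$
Since $m$ and $\bar m$ have the same hazard, $\sup_Q|\Lambda_\theta-\Lambda_{\theta_0}|\lesssim\epsilon$. This difference has bounded time derivatives up to order $s$. The Landau–Kolmogorov inequality on $[0,\tau]$ therefore gives $\sup_Q|\lambda_\theta-\lambda_0|\lesssim\epsilon^{1-1/s}$.

By Lemma 2, $(\psi,\eta)=\theta-\theta_0$ has norm $O(\epsilon^{1-1/s})$. On the stated region, $|m-\bar m|\lesssim\epsilon+|\psi|+|\eta|$, and the result follows. ∎
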